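# Harder Than Both Extremes: Partial Stickiness Makes Robust (PO)MDPs EXPTIME-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

In a robust partially observable Markov decision process (RPOMDP), nature picks the transition probabilities from an uncertainty set. Bovy, Suilen, Junges, and Jansen introduced *stickiness* to describe when these choices become irrevocable, with dynamic and static uncertainty as the two extremes. We determine what this assumption costs computationally. For approximating the optimal value, with horizon and precision in unary, we show that 1) both extremes are PSPACE-complete; 2) partial stickiness is EXPTIME-complete; and 3) already for fully observable, finite-horizon interval MDPs, the problem is in P if nature chooses a probability at every visit, PSPACE-complete if it chooses once at the start, and EXPTIME-complete if it chooses once at the first visit. Adding one dynamic variable to a static model causes the same jump to EXPTIME. The proof rests on a strengthening of the Feige–Kilian theorem on refereed games: games of polynomial length capture EXPTIME even if all moves are public except for one secret string held by one player.

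## 1 Introduction

Markov decision processes (MDPs) and their partially observable variant (POMDPs) require exact transition probabilities. Robust MDPs (RMDPs) and RPOMDPs replace them with an uncertainty set, from which an adversary called *nature* chooses [Iyengar, 2005; Nilim and El Ghaoui, 2005]. Under *dynamic* uncertainty, nature chooses anew at every step. Under *static* uncertainty, it chooses once, at the start.

Many systems fit neither description. A machine may have fixed but unknown defects and also face a changing load. An opponent may postpone each of its decisions until that decision first matters. Bovy et al. [2024] model such cases by a *stickiness function*, which states when each uncertain variable becomes fixed. They prove that stickiness changes the optimal value, and they name solution methods for their general model as future work.

The algorithms they survey treat the two extremes, as do all later complexity results we know of (Section 6). The value under partial stickiness lies between the dynamic and the static value, so one might expect its complexity to lie between theirs. We show that it is complete for a class above both.

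The cause is an interaction that neither extreme allows. A dynamic nature can react to the agent but is bound by no secret. A static nature is bound by a secret but cannot react. Under partial stickiness, nature must react in ways that fit its secret without revealing it.

**Contributions.**

1. **Partial stickiness is harder than both extremes.** We classify the complexity of approximating the value (Theorem 1). The lower bounds for full and partial stickiness hold for fully observable, $(s,a)$-rectangular interval models, even when the value is promised to be almost 0 or almost 1 (Theorem 2).
2. **One secret takes games from PSPACE to EXPTIME.** Feige and Kilian [1997] capture EXPTIME by games of polynomial length in which a randomized referee talks privately to both players. We show that public moves, a deterministic referee, and one initial secret on one side suffice (Theorem 3).
3. **Rectangularity does not help.** We simulate shared variables by independent ones, using either a finite horizon or partial observability (Section 5.2).

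The main text gives the constructions and proof sketches. The appendices give the full proofs.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$.

### 2.1 Robust POMDPs

**Definition 1 (RPOMDP).** An RPOMDP has finite sets $S$, $A$, and $U$ of states, actions, and variables, an initial state $s_I$, rewards $R\colon S\times A\to\mathbb Z$, and an observation function $O$ on $S$. It further has

- a nonempty polytope $\mathbf U\subseteq[0,1]^U$, the *uncertainty set*;
- transition functions $T(u)\colon S\times A\to\Delta(S)$ for $u\in\mathbf U$, affine in $u$;
- a *stickiness function* $\mathsf{stick}\colon U\times S\times A\to\{0,1\}$;
- an *order of play*, either agent first or nature first.

At step $t$, the agent picks $a_t$, and nature picks some $u_t\in\mathbf U$ that agrees with all values fixed so far. The next state is drawn from $T(u_t)(s_t,a_t)$. Every variable $v$ with $\mathsf{stick}(v,s_t,a_t)=1$ is then fixed to $u_t(v)$ for the rest of the run.

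An agent policy $\pi$ sees the observations $O(s_0),\dots,O(s_t)$ and the earlier actions. A nature policy $\theta$ sees the states, the earlier actions and assignments, and also $a_t$ if the agent moves first. Both may randomize with finite support. A finite mixture of policies is equivalent to a policy [Kuhn, 1953].

This is the model of Bovy et al. [2024] with polytopic uncertainty and a nature that observes the state. It is *fully observable* if $O$ is injective.

**Values.** The finite-horizon return is $\sum_{t<K}R(s_t,a_t)$, and the discounted return is $\sum_t\gamma^tR(s_t,a_t)$. For either, $V^{\pi,\theta}$ is the expected return and $V^*=\sup_\pi\inf_\theta V^{\pi,\theta}$. For a finite horizon, $V^*=\inf_\theta\sup_\pi V^{\pi,\theta}$ as well [Bovy et al., 2024, Theorem 3].

**Types of stickiness.** The first three types below are those of Bovy et al.

- *Zero* (dynamic): $\mathsf{stick}\equiv0$.
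- *Full* (static): $\mathsf{stick}\equiv1$.
- *Observation-based*: $\mathsf{stick}(v,s,a)=1$ exactly if $v$ occurs in $T(\cdot)(s,a)$. Each variable is thus fixed at its first use.
- *Mixed*: each variable is either static, with $\mathsf{stick}(v,\cdot,\cdot)\equiv1$, or dynamic, with $\mathsf{stick}(v,\cdot,\cdot)\equiv0$.

**Interval models.** In an *interval POMDP*, $\mathbf U$ is a product of closed intervals inside $(0,1)$. Each variable $v$ occurs in exactly one state-action pair, which has two successors with probabilities $u(v)$ and $1-u(v)$. These models are $(s,a)$-rectangular and graph-preserving. An *interval MDP* is a fully observable interval POMDP.

### 2.2 The Approximation Problem

The input is an RPOMDP, an objective, a rational threshold $\kappa$, and a precision $\varepsilon$. Under the promise $|V^*-\kappa|\ge\varepsilon$, we must decide whether $V^*>\kappa$.

The inequalities defining $\mathbf U$ and the coefficients of $T$ are rational and given in binary. The rewards and the integers $1/\varepsilon$ and $K$, or $1/(1-\gamma)$, are given in unary. Hardness therefore cannot come from long runs or high precision.

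## 3 The Complexity of Uncertainty Assumptions

**Theorem 1 (Stickiness determines complexity).** *For either order of play, the approximation problem has the complexity shown in Table 1. For arbitrary stickiness functions, it is EXPTIME-complete.*

| Stickiness | Interval MDPs, finite horizon | Interval POMDPs, discounted | All RPOMDPs, either objective |
|---|---|---|---|
| Zero | in P | PSPACE-complete | PSPACE-complete |
| Observation-based | **EXPTIME-complete** | **EXPTIME-complete** | **EXPTIME-complete** |
| Mixed | **EXPTIME-complete** | **EXPTIME-complete** | **EXPTIME-complete** |
| Full | PSPACE-complete | PSPACE-complete | PSPACE-complete |

*Table 1: Complexity of approximating the optimal value.*

The first row and the upper bounds adapt known techniques, and we prove them in Appendix D. The remaining lower bounds are our main result.

**Theorem 2 (Hardness for interval models).** *Let $L\in\mathrm{EXPTIME}$. From a word $w$ and $1/\varepsilon$ in unary, one can compute in polynomial time an interval MDP with observation-based stickiness and a horizon such that, for either order of play,*

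$$w\in L\implies V^*\ge1-\varepsilon,\qquad w\notin L\implies V^*\le\varepsilon .$$

*The same holds for mixed stickiness with a single dynamic variable. If $L\in\mathrm{PSPACE}$, it holds for full stickiness. All three statements also hold for interval POMDPs with the discounted objective.*

Sections 4 and 5 give the reduction. Since $\mathrm P\ne\mathrm{EXPTIME}$, the first consequence below is unconditional.

**Corollary 1.** *No polynomial-time algorithm approximates the value of finite-horizon interval MDPs within $1/3$ under observation-based or mixed stickiness. Unless $\mathrm{PSPACE}=\mathrm{EXPTIME}$, no polynomial-time translation into RPOMDPs with zero or full stickiness preserves these values within $1/3$.*

*Remark 1.* Static and dynamic values agree on discounted $(s,a)$-rectangular RMDPs [Iyengar, 2005], so the middle column of Table 1 needs partial observability. This agreement is also quoted for finite horizons, for instance by Bovy et al. [2024, Section 2.2]. It holds there when the time step is part of the state, but it fails in general. Our interval MDPs have value at most $\varepsilon$ under zero stickiness for every $w$ (Appendix C).

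## 4 Envelope Games

We first isolate the combination of a binding secret with later reactions.

**Definition 2 (Envelope game).** An envelope game consists of numbers $\ell$ and $N$, a Boolean circuit $D$ with $\ell+N$ inputs, and an owner (agent, nature, or chance) for each $i\in[N]$. First, nature secretly picks an *envelope* $z\in\{0,1\}^\ell$. Then the bits $x_1,\dots,x_N$ are announced in order by their owners, with chance using fair coins. The agent wins if $D(z,x)=1$.

The *value* is the agent's winning probability under optimal randomized play. It can be computed in exponential time by linear programming [Koller et al., 1994].

**Theorem 3 (One secret suffices).** *Let $L\in\mathrm{EXPTIME}$. From $w$ and $k$ in unary, one can compute in polynomial time an envelope game without chance moves whose value is at least $1-2^{-k}$ if $w\in L$, and at most $2^{-k}$ otherwise. In the second case, nature achieves the bound with a uniformly random envelope.*

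By the last sentence, the envelope may equally be dealt by chance. The theorem thus also applies to games with incomplete information on one side [Aumann and Maschler, 1995].

### 4.1 Construction of the Game

**Claims.** Fix a one-tape Turing machine for $L$. Its standard tableau gives a finite alphabet $\Sigma$, a rule $\rho\colon\Sigma^3\to\Sigma$, a number $n$ polynomial in $|w|$, and configurations $C_0,\dots,C_{2^n}\colon\mathbb Z/2^n\mathbb Z\to\Sigma$ with

$$C_{t+1}(b)=\rho\big(C_t(b-1),C_t(b),C_t(b+1)\big).$$

Each $C_0(b)$ is computable in polynomial time. For a fixed symbol $\mathsf{rej}$, we have $C_{2^n}(0)=\mathsf{rej}$ exactly if $w\notin L$.

Let $m=k+n$. Let $\mathbb F$ be the smallest field of the form $\mathbb F_2[X]/(X^{2\cdot3^i}+X^{3^i}+1)$ with at least $\max(|\Sigma|,2^kmn)$ elements. Identify $\Sigma$ with a subset of $\mathbb F$, and tape positions with $\{0,1\}^n$. Let $P_t\colon\mathbb F^n\to\mathbb F$ be the unique multilinear polynomial that extends $C_t$.

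A *claim* is a triple $(t,b,y)$ with $b\in\mathbb F^n$ and $y\in\mathbb F$. It is *true* if $P_t(b)=y$.

**The envelope.** For each $r\in[n]$ and $j\in[m]$, the envelope holds a *key* $(\alpha_{r,j},p_{r,j})\in\mathbb F^n\times\mathbb F$. Whenever nature announces part of a key, the announcement is required to match the envelope.

**Phase 1: bisection.** Initially $\mathit{lo}=0$, $\mathit{hi}=2^n$, and the current claim is $(2^n,0,\mathsf{rej})$. For $r=1,\dots,n$, let $t=(\mathit{lo}+\mathit{hi})/2$ and proceed as follows.

1. Nature announces *tags* $\tau_{r,1},\dots,\tau_{r,m}\in\mathbb F$. Tag $j$ stands for the claim $(t,\alpha_{r,j},\tau_{r,j}-p_{r,j})$.
2. The agent announces a set $I_r\subseteq[m]$. Nature announces the keys $(\alpha_{r,j},p_{r,j})$ for $j\in I_r$.
3. The agent either *objects* to some $j\in I_r$ or *accepts*.
   - If it objects, then $\mathit{hi}:=t$, and the claim of tag $j$ becomes the current claim.
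   - If it accepts, then $\mathit{lo}:=t$, and the unopened keys of round $r$ become the *live* keys, replacing any earlier ones.

**Phase 2: one step back.** Now $\mathit{hi}=\mathit{lo}+1$. Let the current claim be $(\mathit{hi},b,y)$. For $i=1,\dots,n$, nature announces $y^0,y^1\in\mathbb F$, required to satisfy

$$(1-b_i)\,y^0+b_i\,y^1=y .$$

The agent picks $e\in\{0,1\}$, and we set $b_i:=e$ and $y:=y^e$.

After these steps, $b$ is a tape position. Nature announces $c_{-1},c_0,c_1\in\Sigma$, required to satisfy $\rho(c_{-1},c_0,c_1)=y$. The agent picks $e\in\{-1,0,1\}$. The *final claim* is $(\mathit{lo},b+e,c_e)$, where $b+e$ is the shifted tape position.

**Phase 3: guessing.** This phase is played if $\mathit{lo}>0$. Write the final claim as $(\mathit{lo},b,y_0)$. For each live key $(\alpha,p)$ in turn, with tag $\tau$, the players do the following for $i=1,\dots,n$.

1. Nature announces a polynomial $g_i$ of degree at most one, required to satisfy $g_i(b_i)=y_{i-1}$.
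2. The agent announces a guess for the coordinate $\alpha_i$.
3. Nature announces $\alpha_i$, and we set $y_i=g_i(\alpha_i)$.

At the end, $y_n=\tau-p$ is required.

**Outcome.** The agent wins if nature violates a requirement, if $\mathit{lo}=0$ and the final claim is false, or if some guess is correct.

Pad all messages to fixed lengths and ignore unused ones. Read a malformed message as a violation if it is nature's, and as a default move if it is the agent's. The outcome is then computable in polynomial time from the envelope and the transcript, which gives the circuit $D$.

*Proof sketch of Theorem 3.* If $w\notin L$, nature tells the truth. The pads $p$ hide the points $\alpha$, so the agent can only guess blindly.

If $w\in L$, the agent keeps the current claim false, and it opens random sets of tags to ensure that some live tag is true. In Phase 3, nature must then turn a false claim into a true one. It can do so, since it knows $\alpha$. But it must announce a wrong line $g_i$ that meets the correct line exactly at $\alpha_i$, and this reveals $\alpha_i$ to the agent. Appendix A gives the details. ∎

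## 5 From Envelope Games to Interval Models

An RPOMDP of polynomial size cannot store the transcript of an envelope game in its state. Also, its variables are probabilities rather than bits, and in an interval model each occurs in only one place. We remove these obstacles in two steps.

### 5.1 Coin Programs

**Definition 3 (Coin program).** A coin program is a rooted acyclic graph with terminal nodes $\mathsf{win}$ and $\mathsf{lose}$, together with a rational $\delta\in(0,\frac12)$. Every other node has two outgoing edges, labeled 0 and 1, and is of one of three kinds.

- At a *choice node*, the agent picks the edge.
- At a *fair node*, a fair coin picks it.
- A *flip node* is labeled by a variable $v$. Edge 1 is taken with probability $u(v)\in[\frac12-\delta,\frac12+\delta]$, which nature sets privately.

Both players see the edges taken. Variables are *sealed* or *free*, and each free variable labels one node. The program begins with a *preamble* that flips each sealed variable once and ignores the result.

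A program is *$\varepsilon$-winning* if some agent policy reaches $\mathsf{win}$ with probability at least $1-\varepsilon$ against every nature that keeps the sealed variables constant after the preamble.

It is *$\varepsilon$-losing* if some nature policy limits every agent policy to winning probability at most $\varepsilon$. This policy must draw the sealed variables before the first step and never change them. It may set each free variable on reaching its node.

**Proposition 1 (Games as programs).** *Let $L\in\mathrm{EXPTIME}$. From $w$ and $1/\varepsilon$ in unary, one can compute in polynomial time a coin program that is $\varepsilon$-winning if $w\in L$ and $\varepsilon$-losing otherwise. If $L\in\mathrm{PSPACE}$, no free variables are needed.*

**Construction.** Let $G$ be the game from Theorem 3, with $k\ge1$ chosen in Appendix B. If $L\in\mathrm{PSPACE}$, instead use a public-coin interactive proof for $L$ with error $2^{-k}$ [Shamir, 1992]. This is an envelope game with $\ell=0$ and no moves of nature.

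Adding a variable for each gate of $D$ gives a CNF formula $\Phi(x,z,g)$ with $\mu$ clauses. It is satisfied exactly if $g$ lists the gate values and $D(z,x)=1$.

The program uses three kinds of *calls*. Each makes $\Lambda$ flips and counts the ones, using $O(\Lambda^2)$ nodes.

- $\mathsf{read}(v)$ flips the sealed variable $v$ and returns the majority.
- $\mathsf{test}(v)$ flips the sealed variable $v$ and *approves* if the frequency of ones is at least $2\delta/3$ away from $\frac12$.
- $\mathsf{ask}$ uses a fresh free variable at each node and returns the majority.

A *trial* has a sealed variable $v_i$ for each envelope bit $z_i$, and a sealed variable $v_\lambda$ for each literal $\lambda$ over $(x,z,g)$. It has two steps.

1. Generate $x_1,\dots,x_N$, each by a choice node, by $\mathsf{ask}$, or by a fair node, according to its owner. Then generate each $z_i$ by $\mathsf{read}(v_i)$, and then $g$ by choice nodes. After each generated bit, call $\mathsf{read}(v_\lambda)$ for the literal $\lambda$ that this bit makes true. If the call returns 1, the trial is *passed* at once.
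2. For each clause, read the variables of all its literals. The trial is *failed* if all these reads return 1 for some clause. Otherwise it is passed.

After the preamble, the program runs $\nu$ trials with disjoint variables and ends in $\mathsf{win}$ if all are passed. When a trial is failed, the program tests every sealed variable. It then ends in $\mathsf{lose}$ if all tests approve, and in $\mathsf{win}$ otherwise.

*Proof sketch of Proposition 1.* Nature seals an envelope and a clause, and the agent must satisfy that clause without knowing it. For small $\delta$, the preamble fixes the sealed values while revealing almost nothing about them. The tests punish values too close to $\frac12$ to be read consistently. Appendix B gives the details. ∎

### 5.2 Making the Model Rectangular

We route all flips of a variable $v$ through one state $s_v$. The model then forgets which node made the flip, so we let the agent name that node and penalize a wrong answer.

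Let the program have $H$ nodes, and let $\eta=\varepsilon/H$. Both constructions below have a state for each node, a sink, and states $s_v,s_{v,0},s_{v,1}$ for each variable. The actions are 0, 1, and the nodes.

At a choice node, actions 0 and 1 select the edge. At $s_v$, action 0 leads to $s_{v,1}$ with probability $u(v)$ and to $s_{v,0}$ otherwise. At $s_{v,e}$, the agent names a node labeled $v$. All other actions in these states lead to the sink. Elsewhere, the action is irrelevant unless we say otherwise.

Both terminals lead to the sink, and $\mathsf{win}$ has reward 1. Unmentioned rewards are 0.

**Using the clock.** The first model is fully observable. Sort the nodes topologically as $q_0,\dots,q_{H-1}$, starting at the root. Put $t_{q_i}=4i$ and $K=4H+1$.

A flip node $q$ labeled $v$ leads to $s_v$. If the agent names $q'$ in $s_{v,e}$, the run enters the *audit path* of $q'$ with probability $\eta$. Otherwise it follows edge $e$ of $q'$. Each edge is a deterministic path, with its length chosen so that every node $q$ is reached only at time $t_q$ as long as the agent names the correct nodes.

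The audit path of $q'$ is a deterministic path through states numbered $0,\dots,d+1$ to the sink, where $d=K-4-t_{q'}\ge1$. States $0$, $d$, and $d+1$ have rewards $-1/\eta$, $+1/\eta$, and $-1/\eta$. If the path is entered at a time $t<K$, the reward collected on it within the horizon is therefore

$$0\ \text{ if }t=t_{q'}+3,\qquad -1/\eta\ \text{ otherwise.}\tag{1}$$

**Using decoys.** The second model is partially observable and has discount factor $\gamma=1-\eta^2/4$. Each edge passes through one extra state.

A flip node $q$ labeled $v$ leads to $s_v$ with probability $\eta$, and otherwise to a decoy state $d_q$. Action 0 leads from $d_q$ to a second decoy $d'_q$, and naming $q$ leads from $d'_q$ back to $q$. All other actions in the decoys lead to the sink.

The state $s_v$ shares one observation with the decoys $d_q$ of all nodes labeled $v$. The states $s_{v,0}$ and $s_{v,1}$ share another with the corresponding $d'_q$. All other states are observed.

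*Proof sketch of Theorem 2.* Naming a wrong node earns at most 0 in expectation in the first model, by (1), and at most $\eta$ in the second. An agent that names the correct nodes plays the coin program, up to a loss of $\varepsilon$. Appendix C gives the details. ∎

## 6 Related Work

We first place known results for robust models by their stickiness. We then discuss games and the sources of our techniques.

### 6.1 Known Results by Stickiness

**Zero stickiness.** Iyengar [2005] and Nilim and El Ghaoui [2005] solve dynamic RMDPs by dynamic programming. Latha et al. [2026] give reductions in both directions between $(s,a)$-rectangular polytopic RPOMDPs and partially observable stochastic games, for $\omega$-regular objectives. Our upper bound uses the belief recursion for one-sided games [Horák et al., 2023].

**Full stickiness.** Nilim and El Ghaoui already distinguish the static finite-horizon problem from the dynamic one, and Iyengar remarks that the static model is NP-hard. Theorem 1 shows that its finite-horizon version is PSPACE-complete to approximate. Wiesemann et al. [2013] prove NP-hardness for non-rectangular uncertainty.

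Suilen and Pérez [2026] classify the exact threshold problem for discounted RMDPs. It is P-complete under $(s,a)$-rectangularity and undecidable without rectangularity, although the value remains approximable. For finitely many explicitly listed environments, Brice et al. [2026] prove the finite-horizon problem PSPACE-complete, and Bovy et al. [2026] classify subclasses. None of these results covers partial stickiness.

### 6.2 Further Related Work

Perfect-information games of polynomial length capture PSPACE [Chandra et al., 1981]. Reif's [1984] EXPTIME-hardness for games with imperfect information relies on exponentially long plays. Feigenbaum et al. [1995] classify polynomially defined games by information and recall.

The closest result to Theorem 3 is that of Feige and Kilian [1997], from whom we take the bisection over low-degree encodings of configurations. Their referee keeps secrets from both players. To our knowledge, the case where one player sees everything was not previously known to capture EXPTIME.

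Our tags follow Wegman and Carter [1981], and opening a random subset is the standard cut-and-choose method. Phase 3 has the shape of the sum-check protocol [Lund et al., 1992], except that the prover knows the challenges in advance. That a successful forgery can expose a key is familiar from attacks on polynomial authentication codes [Handschuh and Preneel, 2008].

The hidden clause in Section 5.1 comes from Papadimitriou and Tsitsiklis [1987]. Our algorithm for full stickiness uses multiplicative weights [Freund and Schapire, 1999], which Gutoski and Wu [2013] used to place a related class of games in PSPACE.

## 7 Conclusion

The moment at which nature commits determines the complexity of robust planning. Dynamic and static uncertainty can both be handled in polynomial space. Commitment at first use, or one dynamic variable among static ones, makes even coarse approximation EXPTIME-complete. Our reductions use a growing number of sticky variables and of reactions by nature. It remains to determine how the complexity depends on these two numbers, and which structural restrictions make partial stickiness tractable.

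## References

- R. J. Aumann and M. Maschler. *Repeated Games with Incomplete Information*. MIT Press, 1995.
- E. M. Bovy, M. Suilen, S. Junges, and N. Jansen. Imprecise probabilities meet partial observability: Game semantics for robust POMDPs. In *IJCAI*, 2024. arXiv:2405.04941.
- E. M. Bovy, C. Probine, M. Suilen, U. Topcu, and N. Jansen. On the complexity gap between POMDPs and multi-environment POMDPs. arXiv:2610.15010, 2026.
- L. Brice, F. Cano, K. Chatterjee, T. A. Henzinger, and S. Muroya. Multi-environment POMDPs with finite-horizon objectives. arXiv:2605.07537, 2026.
- A. K. Chandra, D. C. Kozen, and L. J. Stockmeyer. Alternation. *J. ACM*, 28(1), 1981.
- U. Feige and J. Kilian. Making games short. In *STOC*, 1997.
- J. Feigenbaum, D. Koller, and P. Shor. A game-theoretic classification of interactive complexity classes. In *Structure in Complexity Theory*, 1995.
- Y. Freund and R. E. Schapire. Adaptive game playing using multiplicative weights. *Games Econ. Behav.*, 29, 1999.
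- G. Gutoski and X. Wu. Parallel approximation of min-max problems. *Comput. Complex.*, 22(2), 2013.
- H. Handschuh and B. Preneel. Key-recovery attacks on universal hash function based MAC algorithms. In *CRYPTO*, 2008.
- K. Horák, B. Bošanský, V. Kovařík, and C. Kiekintveld. Solving zero-sum one-sided partially observable stochastic games. *Artif. Intell.*, 316, 2023.
- G. N. Iyengar. Robust dynamic programming. *Math. Oper. Res.*, 30(2), 2005.
- D. Koller, N. Megiddo, and B. von Stengel. Fast algorithms for finding randomized strategies in game trees. In *STOC*, 1994.
- H. W. Kuhn. Extensive games and the problem of information. *Contributions to the Theory of Games*, 2, 1953.
- D. Latha, D. Reji, S. Akshay, Đ. Žikelić, and S. Krishna. Solving robust POMDPs with omega-regular objectives via partially observable stochastic games. arXiv:2608.24986, 2026.
- C. Lund, L. Fortnow, H. Karloff, and N. Nisan. Algebraic methods for interactive proof systems. *J. ACM*, 39(4), 1992.
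- A. Nilim and L. El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. *Oper. Res.*, 53(5), 2005.
- C. H. Papadimitriou and J. N. Tsitsiklis. The complexity of Markov decision processes. *Math. Oper. Res.*, 12(3), 1987.
- J. H. Reif. The complexity of two-player games of incomplete information. *J. Comput. Syst. Sci.*, 29(2), 1984.
- A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.
- A. Shamir. IP = PSPACE. *J. ACM*, 39(4), 1992.
- M. Suilen and G. A. Pérez. The complete computational complexity of discounted robust Markov decision processes. arXiv:2612.22698, 2026.
- M. N. Wegman and J. L. Carter. New hash functions and their use in authentication and set equality. *J. Comput. Syst. Sci.*, 22(3), 1981.
- W. Wiesemann, D. Kuhn, and B. Rustem. Robust Markov decision processes. *Math. Oper. Res.*, 38(1), 2013.

## A One Secret Suffices

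This appendix proves Theorem 3.

**The case $w\notin L$.** The initial claim is true. Nature draws the envelope uniformly, opens keys correctly, and fills unused messages with zeros. It announces the tags $\tau_{r,j}=P_t(\alpha_{r,j})+p_{r,j}$ in Phase 1 and the true values in Phase 2. In Phase 3, it announces $g_i=h_i$, where

$$h_i(X)=P_{\mathit{lo}}(\alpha_1,\dots,\alpha_{i-1},X,b_{i+1},\dots,b_n).\tag{2}$$

All claims are true and all requirements are met. The agent can therefore win only by a correct guess.

The time $t$ of round $r$ is determined by the earlier rounds, and the pads are uniform. Hence the pairs $(\alpha_{r,j},\tau_{r,j})$ of round $r$ are uniform and independent, of each other and of the past. We may equivalently draw the points and tags independently and define each pad as $\tau-P_t(\alpha)$.

In this description, no message depends on the coordinate $\alpha_i$ of a live key before nature announces it. The key was not opened in Phase 1, and $h_1,\dots,h_i$ involve only earlier coordinates. We may thus draw $\alpha_i$ after the guess. Each guess is correct with probability $1/|\mathbb F|$, so the agent wins with probability at most $mn/|\mathbb F|\le2^{-k}$.

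**The case $w\in L$.** The initial claim is false. The agent plays as follows.

- In Phase 1, it draws each $I_r$ uniformly among all subsets of $[m]$. It objects to an opened tag whose claim is false, if there is one, and accepts otherwise.
- In Phase 2, it picks a false claim whenever one is offered.
- In Phase 3, it computes $h_i$ from (2), which involves only public data. If $g_i-h_i$ has exactly one root, it guesses that root.

Fix a deterministic strategy of nature. Let $G_r\subseteq[m]$ index the tags of round $r$ whose claims are true for the keys in the envelope. This set is determined before $I_r$ is drawn. The probability that $I_r=G_r$ in some round is therefore at most $n2^{-m}\le2^{-k}$.

Consider a play with $I_r\ne G_r$ for all $r$. We show that the agent wins it. We may assume that nature violates no requirement.

The current claim stays false throughout Phase 1. Whenever the agent accepts, we have $I_r\subsetneq G_r$. Hence, if $\mathit{lo}>0$, some live key has a true claim about time $\mathit{lo}$.

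In Phase 2, the claims offered by nature cannot all be true. Otherwise the current claim would be true, by multilinearity in the first $n$ steps and by the rule $\rho$ in the last. So the final claim is false, and the agent wins if $\mathit{lo}=0$.

If $\mathit{lo}>0$, consider Phase 3 for a live key with a true claim. Call $y_i$ *correct* if

$$y_i=P_{\mathit{lo}}(\alpha_1,\dots,\alpha_i,b_{i+1},\dots,b_n).$$

Then $y_0$ is incorrect and $y_n=\tau-p$ is correct. Pick $i$ such that $y_{i-1}$ is incorrect and $y_i$ is correct. This means

$$g_i(b_i)\ne h_i(b_i)\qquad\text{and}\qquad g_i(\alpha_i)=h_i(\alpha_i).$$

So $g_i-h_i$ is a nonzero polynomial of degree at most one with root $\alpha_i$. The agent guesses $\alpha_i$ and wins. ∎

## B Games as Programs

This appendix proves Proposition 1.

**Parameters.** Put $\nu=6\mu/\varepsilon$, and take the least $k\ge1$ with $\nu2^{-k}\le\varepsilon/2$. Since $\mu$ is polynomial in $|w|+k$, this $k$ is logarithmic in $|w|+1/\varepsilon$.

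Let $\sigma$ be the number of sealed variables and $B$ the number of calls in the program. Neither depends on $\delta$ or $\Lambda$. Put $\delta=\varepsilon/(3\sigma)$.

A call whose flips all have the same bias is *accurate* if its frequency of ones differs from that bias by less than $\delta/3$. By Hoeffding's inequality, it is inaccurate with probability at most $\xi=2\exp(-2\Lambda\delta^2/9)$. Choose an odd $\Lambda$ of polynomial size with $B\xi\le\varepsilon/3$.

A node records only the position in the program, a constant number of bits, and the counter of the current call. The program thus has polynomial size.

**The case $w\in L$.** In each trial, the agent follows an optimal strategy for $G$ with fresh randomness, and then supplies the correct gate values. Condition on the history up to the end of the preamble, including the sealed values.

Suppose first that some sealed $v$ has $|u(v)-\frac12|<\delta/3$. An accurate test of $v$ does not approve, so the agent loses with probability at most $\xi\le\varepsilon$.

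Otherwise, let $\bar v=1$ if $u(v)>\frac12$, and $\bar v=0$ if not. Every accurate $\mathsf{read}(v)$ returns $\bar v$.

Suppose a trial is failed and all its reads are accurate. By step 2, some clause has $\bar v_\lambda=1$ for all its literals. None of these literals was made true, since step 1 would then have passed the trial. So $\Phi$ is violated, and therefore $D(z,x)=0$ for $z=(\bar v_1,\dots,\bar v_\ell)$.

This $z$ is fixed before the trial starts. The outcomes of $\mathsf{ask}$ depend on the agent's randomness only through the bits already generated. They thus define a randomized strategy of nature in $G$, which we continue arbitrarily if the trial ends early. Hence, given the past, the trial is failed with accurate reads with probability at most $2^{-k}$.

In total, the agent loses with probability at most $B\xi+\nu2^{-k}\le\varepsilon$.

**The case $w\notin L$.** Independently for each trial, nature draws a deterministic strategy for $G$ from an optimal mixed strategy. It also draws an independent, uniformly random clause.

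Nature encodes 1 by $\frac12+\delta$ and 0 by $\frac12-\delta$. It sets $v_i$ to encode $z_i$, and $v_\lambda$ to encode whether $\lambda$ is in the clause. In each $\mathsf{ask}$, it sets all variables to encode its move in $G$.

Consider the *ideal* experiment in which the flips of the preamble are fair and the flips of each call are conditioned on accuracy. For any agent policy, its total variation distance from the real experiment is at most $\sigma\delta+B\xi\le2\varepsilon/3$.

In the ideal experiment, all tests approve, so the agent must pass every trial. The law of the flips in a $\mathsf{read}$ or $\mathsf{ask}$ depends only on the bit returned. We may sample these flips in advance, once for each possible result, and count them and the preamble as part of the agent's randomness. Fix this randomness and all earlier trials. Nature's draws for the current trial are independent of both.

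Define the *dry run* of the trial by executing step 1 with every $\mathsf{read}(v_\lambda)$ returning 0. It does not depend on nature's clause. The bits $z_i$ appear only after $x$, so the agent's choices for $x$ form a strategy in $G$. With probability at least $\frac12$, we therefore have $D(z,x)=0$, and the dry run violates some clause whatever $g$ is.

Hence the dry run violates nature's clause with probability at least $1/(2\mu)$. In that event, every literal made true has $v_\lambda$ encoding 0. The trial then coincides with the dry run and is failed in step 2.

In the real experiment, the agent thus wins with probability at most

$$\Big(1-\frac1{2\mu}\Big)^{\nu}+\frac{2\varepsilon}3\le\exp(-3/\varepsilon)+\frac{2\varepsilon}3\le\varepsilon.\qquad∎$$

## C Hardness for Interval Models

This appendix proves Theorem 2. Both constructions of Section 5.2 are interval models of polynomial size, and $K$, $1/\eta$, and $1/(1-\gamma)$ are polynomially bounded integers. We show that an $\varepsilon$-winning program gives $V^*\ge1-2\varepsilon$ and that an $\varepsilon$-losing program gives $V^*\le2\varepsilon$. The theorem then follows from Proposition 1 by halving $\varepsilon$.

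Call a run *faithful* if the agent always names the node that made the flip and never uses one of the other actions leading to the sink.

**Stickiness.** For mixed stickiness, we make the sealed variables static and merge all free variables into one dynamic variable before applying the construction. For full stickiness, we use a program without free variables. In all three cases of the theorem, the following facts hold.

- On a faithful run, every sealed variable is fixed by the end of the preamble, because the preamble executes $(s_v,0)$ for each sealed $v$.
- The nature policy of an $\varepsilon$-losing program is valid on faithful runs. It never changes a sealed variable. Under observation-based stickiness, each free variable is used at most once, and nature keeps its value afterwards.

After an unfaithful action, we let this policy repeat its last assignment, which is always valid. Its choices never depend on the current action, so it is available under both orders of play.

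**The clock model.** Suppose the program is $\varepsilon$-winning, and let the agent follow its policy faithfully. Sample the at most $H$ audit decisions in advance. With probability at least $1-H\eta=1-\varepsilon$, none of them selects an audit, and the run is then a run of the program. By (1), audits on faithful runs have total reward 0. Hence $V^*\ge(1-\varepsilon)^2\ge1-2\varepsilon$.

Suppose the program is $\varepsilon$-losing, and let nature play as above. Every run has return at most 1. Consider the first unfaithful action. If it leads to the sink, the return is 0.

Otherwise, the agent names some $q'\ne q$ at time $t_q+2$. With probability $\eta$, the audit path of $q'$ is entered at time $t_q+3<K$. Since $t_q\ne t_{q'}$, the return is then $-1/\eta$. The conditional expected return is thus at most $-1+1=0$.

Faithful runs reach $\mathsf{win}$ with probability at most $\varepsilon$ and otherwise have return 0. Hence $V^*\le\varepsilon$.

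**The decoy model.** A faithful run is a run of the program with independent delays. Each node takes at most $3/\eta+1\le4/\eta$ steps in expectation. So the time $\Theta$ at which a terminal is reached satisfies $\mathbb E[\Theta]\le4H/\eta$. If the program is $\varepsilon$-winning, then $\gamma^\Theta\ge1-(1-\gamma)\Theta$ gives

$$V^*\ge1-\varepsilon-\frac{\eta^2}{4}\cdot\frac{4H}{\eta}=1-2\varepsilon .$$

Suppose the program is $\varepsilon$-losing. When the agent names a node, its observations are independent of whether the latest move from $q$ went to $s_v$ or to $d_q$. Its first wrong answer therefore leads to the sink with probability at least $1-\eta$. Faithful runs reach $\mathsf{win}$ with probability at most $\varepsilon$. Hence $V^*\le\varepsilon+\eta\le2\varepsilon$. ∎

**Proof of the last claim in Remark 1.** Under zero stickiness, nature lets every $v_\lambda$ encode 0 in step 1 and encode 1 in step 2, and it uses interval endpoints in the tests. The agent then loses the program unless some call is inaccurate, which has probability at most $\varepsilon/3$. The analysis of the clock model gives $V^*\le\varepsilon$. ∎

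## D Upper Bounds and Zero Stickiness

This appendix completes the proof of Theorem 1.

A discounted instance reduces to a finite-horizon one. We move to a zero-reward sink with probability $1-\gamma$ at each step, and truncate after polynomially many steps. For the upper bounds, it therefore suffices to compute finite-horizon values to any inverse-polynomial error.

Let $W=K\max(1,\max|R|)$. We use the usual coupling bound: changing every next-state distribution by at most $\zeta$ in total variation changes the expected return by at most $2WK\zeta$.

### D.1 Discretization and Arbitrary Stickiness

Write $\mathbf U=\{u:Eu\le c\}$ with $E$ and $c$ integral. Let $\Delta\ge1$ be a bound of polynomial bit length on the absolute subdeterminants of $E$. For a partial assignment $f$, let $\mathbf U(f)$ be the set of its extensions in $\mathbf U$.

Split $[0,1]^U$ into closed cubes of side $2^{-\beta}$. Let $\mathcal N(f)$ contain the lexicographically least point of $\mathbf U(f)$ in each cube that meets it. These points are computable by linear programming.

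Let $T_\beta(u)$ round each distribution of $T(u)$ to one with denominator $2^\beta$, with error at most $|S|2^{-\beta}$. The finite game $M_\beta$ uses $T_\beta$ and restricts nature to $\mathcal N(f)$, where $f$ is the currently fixed assignment.

**Lemma 1 (Discretization).** *For a polynomially bounded $\beta$, the value of $M_\beta$ is within $\varepsilon$ of $V^*$, and all numbers in $M_\beta$ have polynomial bit length.*

*Proof.* Each point of $\mathcal N(f)$ is a vertex of the intersection of $\mathbf U(f)$ with a cube. By Cramer's rule, its common denominator is at most $\Delta2^\beta$ times that of $f$. The fixed assignment changes at most $|U|$ times in a run, so bit lengths stay polynomial.

Every nature policy of $M_\beta$ is valid in the original model. Conversely, against a fixed agent policy it suffices to consider deterministic $\theta$, whose choices $u_t$ are functions of the states and actions. Simulate $\theta$ in $M_\beta$ by playing the nearest allowed point $u'_t$. The fixed assignments $f_t$ and $f'_t$ of the two policies have the same domain, because stickiness depends only on states and actions.

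We use the sensitivity theorem for linear inequalities [Schrijver, 1986, Theorem 10.5]. If two nonempty polyhedra in $\mathbb R^d$ have the same integral matrix, with absolute subdeterminants at most $\Delta$, then their Hausdorff distance is at most $d\Delta$ times the distance of their right-hand sides, in the maximum norm. With $C=(|U|+1)\Delta$, this gives

$$\|u_t-u'_t\|_\infty\le C\,\|f_t-f'_t\|_\infty+2^{-\beta}.$$

The distance on the right changes only when the domain grows. By induction, $\|u_t-u'_t\|_\infty\le(|U|+1)C^{|U|}2^{-\beta}$ throughout. The Lipschitz constant of $T$ has polynomial bit length, so the coupling bound proves the lemma. ∎

The game $M_\beta$ is zero-sum, has perfect recall, and has a tree of exponential size. Its value is computable in time polynomial in that size [Koller et al., 1994]. This gives membership in EXPTIME for every stickiness function.

### D.2 Zero Stickiness

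Fix a nature policy. For an agent history $h$, let $b_h(s)$ be the probability of seeing the observations of $h$ and ending in $s$ when the actions of $h$ are played. The vectors $b_h$ determine the value of every agent policy.

Replace nature's assignment by its conditional mean given $h$, the current state $s$, and the action $a$. This mean lies in $\mathbf U$ by convexity, and it does not depend on $a$ if nature moves first. Since $T$ is affine, induction on $h$ shows that no $b_h$ changes.

In $\inf_\theta\sup_\pi V^{\pi,\theta}$, nature may therefore pick one table $\mathbf u=(u_{s,a})$ of assignments for each $h$. Tables for different histories can be picked independently. Backward induction gives $V^*=F_K(\mathbf 1_{s_I})$, where $F_0=0$ and

$$F_{i+1}(b)=\min_{\mathbf u}\max_a\Big[\sum_sb(s)R(s,a)+\sum_oF_i(b^{\mathbf u,a,o})\Big],$$

$$b^{\mathbf u,a,o}(s')=\mathbf 1[O(s')=o]\sum_sb(s)\,T(u_{s,a})(s,a)(s').$$

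Restrict the table entries to $\mathcal N(\emptyset)$ and use $T_\beta$. By the coupling bound, this changes the result by at most $\varepsilon$. The recursion now has depth $K$ and uses dyadic numbers of polynomial length. Depth-first evaluation needs polynomial space.

In the fully observable case, each $b^{\mathbf u,a,o}$ is a multiple of a unit vector, and $F_i$ is positively homogeneous. So $F_{i+1}(\mathbf 1_s)$ is the value of a linear program whose coefficients come from the numbers $F_i(\mathbf 1_{s'})$. Rounding these numbers to precision $\varepsilon/K$ at each stage gives polynomial time.

**Lower bound.** For $L\in\mathrm{PSPACE}$, take the trials of Section 5.1, and drop the preamble and the tests. Let chance draw the clause at the start of each trial and store it in an unobserved part of the state. Answer each read directly from that clause, and end in $\mathsf{lose}$ when a trial is failed.

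The result is an acyclic POMDP without variables. The two arguments of Appendix B apply with all calls accurate. They give a winning probability of at least $1-\varepsilon$ if $w\in L$, and at most $\varepsilon$ otherwise. If runs take at most $H$ steps, discounting with $\gamma=1-\varepsilon/H$ changes the value by at most $\varepsilon$.

### D.3 Full Stickiness

In $M_\beta$, nature now chooses only at the first step. Its deterministic policies form the set $Y=\mathcal N(\emptyset)$ if it moves first, and $Y=\mathcal N(\emptyset)^A$ otherwise. In both cases, $\ln|Y|$ is polynomial.

Let $\varphi(\pi,y)=(V^{\pi,y}+W)/(2W)\in[0,1]$, and let $\varphi^*$ be the value of the game with payoff $\varphi$. Put $\eta=\varepsilon/(4W)$, and take a polynomially bounded positive integer $J\ge\eta^{-2}\ln|Y|$. Start with weights $\omega_1\equiv1$. For $j\in[J]$, let $\pi_j$ be a deterministic policy maximizing $\sum_y\omega_j(y)\varphi(\pi,y)$, and set

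$$\varphi_j=\frac{\sum_y\omega_j(y)\varphi(\pi_j,y)}{\sum_y\omega_j(y)},\qquad \omega_{j+1}(y)=\omega_j(y)\big(1-\eta\,\varphi(\pi_j,y)\big).$$

Each $\pi_j$ is a best response, so $\varphi_j\ge\varphi^*$. The uniform mixture of the $\pi_j$ guarantees at most $\varphi^*$, so some $y$ has $\sum_j\varphi(\pi_j,y)\le J\varphi^*$. Using $\exp(-x-x^2)\le1-x\le\exp(-x)$ on $[0,\frac12]$, we get

$$\exp\big(-(\eta+\eta^2)J\varphi^*\big)\le\omega_{J+1}(y)\le\sum_{y'}\omega_{J+1}(y')\le|Y|\exp\Big(-\eta\sum_j\varphi_j\Big).$$

Hence $\varphi^*\le\frac1J\sum_j\varphi_j\le\varphi^*+2\eta$. This determines the value of $M_\beta$ within $\varepsilon$.

It remains to bound the space. We never store $\omega_j$ or $\pi_j$, but recompute their entries when needed. Let $b^y_h$ be the vector $b_h$ of Appendix D.2 under $y$, which is computable in polynomial time. We take $\pi_j(h)$ to be the least maximizing action in

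$$Q_j(h)=\max_a\Big[\sum_{y,s}\omega_j(y)\,b_h^y(s)\,R(s,a)+\sum_oQ_j(hao)\Big],$$

where $Q_j=0$ at depth $K$.

Given a procedure for $\omega_j$, depth-first search computes $\pi_j(h)$, then $\varphi(\pi_j,y)$, and then $\omega_{j+1}(y)$ in polynomial additional space. For each $j$, the terms of these sums share a denominator of polynomial bit length, because $T_\beta$ is dyadic. The procedures are nested to depth $J$, so the total space is polynomial.

Together with Theorem 2, this proves Theorem 1. ∎
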